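# The Optimal Sample Complexity of Additive Causal Bandits with Unknown Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a near-optimal intervention when the causal graph is unknown and the outcome is a noisy additive function of its parents. There are $K$ variables with $M$ values each, the outcome has $p$ parents, and the learner knows only a bound $s\ge p$. We show that the worst-case expected sample complexity of $(\epsilon,\delta)$-PAC learning at noise level $\sigma$ is

$$\frac{\sigma^2M}{\epsilon^2}\left(p^2+\frac{s\,(p+\log(1/\delta))}{\log\big(e+p/\log(1/\delta)\big)}\right),$$

up to absolute constants and an additive term that does not depend on $\epsilon$. This rate does not involve $K$. With no prior knowledge ($s=K$) and a bounded number of parents it is linear in $K$, whereas the bound of Malek, Aglietti and Chiappa is cubic and the minimax bounds for linear bandits are quadratic. The lower bound holds for all adaptive algorithms. We also remove the logarithmic gap in the known bounds for multi-task bandits, and give a gap-dependent bound in which the sum over parents is replaced by a maximum.

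## 1 Introduction

How should one set several hundred process parameters when only a few of them affect the yield? How long must one experiment before being sure that the others can be ignored? The first question is about finding a good intervention and the second is about knowing when to stop. We determine the cost of both for additive outcomes.

Causal bandits were introduced by Lattimore et al. (2016) for a known graph. Lee and Bareinboim (2018) showed that it suffices to intervene on the parents of the outcome when it is not confounded with its ancestors, and Xiong and Chen (2023) gave PAC guarantees for known graphs. For unknown graphs, Lu et al. (2021) and Konobeev et al. (2023) first locate the parents and then optimize. Shahverdikondori et al. (2026) showed that locating the parents can conflict with minimizing cumulative regret, and that not knowing their number raises the regret. They allow general outcomes, so their rates are exponential in the number of parents.

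Malek et al. (2023) avoided exponential rates by assuming an additive outcome. They observed that intervening on all variables turns the problem into a linear bandit, and proposed the elimination algorithm MODL. Write $t=\log(1/\delta)$. When the number of parents is not given, their main theorem charges at least order $\sigma^2MK^2t/\epsilon^2$ samples for every non-parent. They ask what would allow an algorithm to adapt to sparsity.

We show that no further assumption is needed, and that the best achievable rate is

$$\mathcal R(p,s)=\frac{\sigma^2M}{\epsilon^2}\left(p^2+\frac{s(p+t)}{\log(e+p/t)}\right).\tag{1}$$

A learner that knows the number of parents ($s=p$) has the same rate as one that knows the whole graph. A looser bound $s$ has a price linear in $s$, which is paid for certifying the answer.

Section 2 states the problem and the lower bound, and Section 3 reviews what linear bandit methods give. Section 4 presents the algorithm, the main theorem and two refinements. Proofs are in the appendices.

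## 2 Additive Causal Bandits with an Unknown Number of Parents

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\vee,\wedge$ for maximum and minimum. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\delta\le1/2$ and $t=\log(1/\delta)$.

### 2.1 Problem Formulation

We use the model of Malek et al. (2023). Variable $X_k$ takes values in $[M_k]$, where $M_k\ge2$, and $M=\max_kM_k$. The outcome $Y$ is not confounded with its ancestors, and

$$Y=F(X)+\eta,\qquad F(x)=\sum_{k=1}^Kf_k(x_k).$$

The noise is i.i.d. across rounds, centered and $\sigma^2$-sub-Gaussian, with $\sigma$ known. By *Gaussian noise* we mean $\eta\sim N(0,\sigma^2)$.

The *range* of variable $k$ is $r_k=\max f_k-\min f_k$. Its *gaps* are $\Delta_k^i=\max f_k-f_k(i)$, and $i_k^*$ is a fixed maximizer of $f_k$. We call $P=\{k:r_k>0\}$ the set of *parents* and put $p=|P|$. The learner is given $s\in[K]$ with $p\le s$. The choice $s=K$ gives no information.

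In each round the learner intervenes on any set of variables and observes $Y$. The global intervention $\mathrm{do}(X=x)$ has mean $F(x)$, and no intervention has mean above $\max F$. An algorithm is *$(\epsilon,\delta)$-PAC* if, on every instance with at most $s$ parents, it returns with probability at least $1-\delta$ an intervention with mean at least $\max F-\epsilon$. Its number of samples is denoted by $T$.

### 2.2 Certifying an Intervention Is Hard

Suppose the true instance has $p$ weak parents. Before stopping, the learner must exclude instances with $s$ much weaker parents whose effects add up to more than $\epsilon$. The $p$ true effects can be chosen to imitate the joint effect of the $s$ small ones, which leads to a product $sp$ in the cost.

**Theorem 2.1.** *Let the noise be Gaussian, $M_k=M$ for all $k$, $\epsilon\le\sigma$, $\delta\le1/16$ and $0\le p\le s$. Every $(\epsilon,\delta)$-PAC algorithm has $\mathbb ET\ge c\,\mathcal R(p,s)$ on some instance with at most $p$ parents.*

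The terms $p^2$ and $st$ come from standard arguments, collected in Proposition B.1. The new term is $sp/\log(e+p/t)$. We obtain it from two priors constructed by duality, in the tradition of Lepski et al. (1999) and Wu and Yang (2019). Related obstacles occur for sparse confidence sets (Nickl and van de Geer, 2013) and in tolerant testing (Canonne et al., 2022). Those works treat non-adaptive samples. Here the priors must defeat every adaptive design, although all variables share one noisy observation.

## 3 Pure-Exploration Linear Bandits

One-hot encoding makes $F$ linear in dimension $\sum_kM_k$, so the experimental design methods of Soare et al. (2014) and Fiez et al. (2019) are relevant. In this way Malek et al. (2023) obtain the bound

$$\frac{16\sigma^2}{3}\log\frac{\log(BK/\epsilon)}{\delta}\;\sum_{k=1}^K\sum_{i=1}^{M_k}\Big(\Delta_{\min}\vee\Delta_k^i\vee\frac\epsilon K\Big)^{-2}.\tag{2}$$

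Here $B$ bounds the effects, and $\Delta_{\min}$ is the smallest gap of a parent if $p$ is given and $0$ otherwise.

Katz-Samuels et al. (2020) replaced union bounds by Gaussian widths. The sharpest minimax result we know for product action sets, also called multi-task bandits, is due to Maiti et al. (2026). For $\sigma=1$ they prove the upper and lower bounds

$$O\left(\frac{(\sum_k\sqrt{M_k\log M_k})^2+t\sum_kM_k}{\epsilon^2}\right),\qquad \Omega\left(\frac{(\sum_k\sqrt{M_k})^2+t\sum_kM_k}{\epsilon^2}\right).\tag{3}$$

These do not use sparsity. Asymptotically optimal methods (Jourdan and Degenne, 2022) identify the coefficient of $t$ as $\delta\to0$, a limit in which the terms $p^2$ and $sp$ are invisible. For cumulative regret, Zimmert and Seldin (2018) explore the factors of a product set in parallel, and Lattimore et al. (2015) exploit sparsity on the hypercube.

The table compares leading terms in the worst case over instances with at most $p$ parents, where $1\le p\le K/2$. Supports are equal and the unit is $\sigma^2M/\epsilon^2$.

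| | $p$ unknown ($s=K$) | $p$ known ($s=p$) |
|---|---|---|
| Malek et al. (2023) | $K^3t$ | $K^3t$ |
| Maiti et al. (2026) | $K^2\log M+Kt$ | $K^2\log M+Kt$ |
| This paper (tight) | $p^2+K(p+t)/\log(e+p/t)$ | $p^2+pt$ |

## 4 Test-and-Halve

The algorithm uses only global interventions. It is built from two sampling routines.

**Weighings.** Partition the variables into $q$ blocks, some possibly empty, and let $g_b$ be the sum of the $f_k$ in block $b$. A *pair* for block $b$ consists of two assignments $(u,u')$ of its variables. The *value* of the pair is $g_b(u)-g_b(u')$.

A *weighing at level $v$* measures one pair from every block, using the classical design of Hotelling (1944). Let $h$ be the least power of two with $h>q$ and $h\ge4\sigma^2/v$. Take a Hadamard matrix $H$ of order $h$ whose column $0$ is constant. In round $j\in[h]$, give block $b$ its first assignment if $H_{jb}=1$ and its second otherwise, and observe $y_j$. Report $\frac2h\sum_jH_{jb}y_j$ for block $b$. By orthogonality, this is the value of the pair plus the error $\xi_b=\frac2h\sum_jH_{jb}\eta_j$. Orthogonality also gives the following lemma.

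**Lemma 4.1.** *A weighing uses at most $2q+8\sigma^2/v$ samples. Given the past, $\mathbb Ee^{\langle z,\xi\rangle}\le e^{v\|z\|_2^2/2}$ for all $z\in\mathbb R^q$. Under Gaussian noise the $\xi_b$ are independent $N(0,4\sigma^2/h)$ variables.*

**Parallel Halving.** The routine $\mathrm{Halve}(\tau)$ runs median elimination (Even-Dar et al., 2006) in all blocks at once. Block $b$ starts with a list of $m_b$ pairs, where $m_b$ is a power of two and repeats are allowed. Let $m=\max_bm_b$. Phase $j=0,\dots,\log_2m-1$ makes $m2^{-j}$ weighings at level $v_j=\tau^22^{-j/2}$. A block with at least two surviving pairs submits each of them $m/m_b$ times and keeps the half with the larger averages. A block with one survivor submits it and ignores the reports. The *loss* $\ell_b$ is the largest value in the initial list minus the value of the final survivor.

**Lemma 4.2.** *$\mathrm{Halve}(\tau)$ makes at most $2m$ weighings and uses at most $4mq+28m\sigma^2/\tau^2$ samples. For any fixed $w\in[0,1]^q$ and $u\ge1$, with probability at least $1-e^{-u}$,*

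$$\sum_bw_b\frac m{m_b}\ell_b^2\le(50\tau)^2\Big(\sum_bw_b+u\Big).$$

The weights enter only the analysis. We may therefore place them on the unknown parents, and no union bound over variables is needed.

### 4.1 Deriving the Stopping Rule

Lemma 4.2 controls the loss on the variables of largest range. The loss on the remaining variables is at most the sum of their ranges, so we need to certify that this sum is small. We do so with a test based on a random partition, as in junta testing (Fischer et al., 2004). Let $q_0$ be the least power of two that is at least $\log(128/\delta)$. Then $q_0\ge8$.

**Lemma 4.3.** *Round $M$ up to a power of two. Let $q\ge q_0$ and $d\ge1$ be powers of two, and let $a>0$. There is a procedure $\mathrm{Test}(q,d,a)$ that, with probability at least $1-4e^{-\sqrt{qq_0}}$,*

- *accepts if $p\le q/8$;*
- *rejects if at least $16dq$ variables have range at least $a$.*

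*It makes at most $CM$ weighings of $q$ blocks and uses at most*

$$C\Big(\frac{\sigma^2M}{d\,a^2L_q}+qM\Big)$$

*samples. One can take $L_q=1$ for sub-Gaussian noise and $L_q=\log(eq/q_0)$ for Gaussian noise.*

The test is constructed in Appendix A.

### 4.2 The Test-and-Halve Algorithm

> **Algorithm 1.** Input: $\epsilon,\delta,\sigma,s,M_1,\dots,M_K$.
>
> 1. Round $s$ and $M$ up to powers of two, and set $q=q_0$.
> 2. While $16q<s$, do the following. For $i=1,\dots,\log_2\frac s{16q}$, take the majority verdict of $2i-1$ independent runs of $\mathrm{Test}(q,d_i,a_i)$, where
> $$d_i=\frac{s2^{-i}}{16q},\qquad a_i=\frac{2^{3i/4}\epsilon}{12s}.$$
> If every verdict is to accept, leave the loop. Otherwise double $q$.
> 3. If $K\le\lceil s^2/\delta\rceil$, make each variable a block. Otherwise assign the variables independently and uniformly to $\lceil s^2/\delta\rceil$ blocks.
> 4. Give each block the pairs $(u^i,u^1)$, $i\in[M]$, where $u^i$ sets every $X_k$ in the block to $i\wedge M_k$. Run $\mathrm{Halve}(\tau)$ with $\tau=\epsilon/\big(1700\sqrt{q(q\wedge s)}\big)$. Return the first assignments of the surviving pairs.

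**Theorem 4.4.** *Algorithm 1 is $(\epsilon,\delta)$-PAC in each of the following three versions, which differ only in the test. On every instance with $p\le s$ parents:*

1. *For Gaussian noise, $\mathbb ET\le C\,\mathcal R(p,s)+CM\min\{K,s^2/\delta\}$.*
2. *For sub-Gaussian noise, $\mathbb ET\le C\,\mathcal R(p,s)+Cs^8M^3/\delta^2$.*
3. *For sub-Gaussian noise, $\mathbb ET\le C\sigma^2Ms(p+t)/\epsilon^2+CM\min\{K,s^2/\delta\}$.*

No bound on the size of the effects is required. For equal supports and $\delta\le1/16$, part 1 matches Theorem 2.1 whenever $\epsilon^2\le\sigma^2\max\{s/K,\delta/s\}$. When $s=K$, this is every $\epsilon\le\sigma$. Part 2 shows that (1) is also the optimal rate for sub-Gaussian noise once $\epsilon$ is small. Part 3 gives up the logarithm in (1) in exchange for a smaller additive term.

**Unequal Supports.** Let $W_s$ and $D_s$ be the sums of the $s$ largest values of $\sqrt{M_k}$ and of $M_k$, respectively.

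**Theorem 4.5.** *For sub-Gaussian noise, a single call to $\mathrm{Halve}$ gives an $(\epsilon,\delta)$-PAC algorithm with*

$$T\le C\sigma^2\,\frac{W_s^2+tD_s}{\epsilon^2}+CKM.$$

By Proposition B.1, for $\delta\le1/16$ the first term is the optimal worst-case rate over instances with at most $s$ parents. For $s=K$ it removes the factors $\log M_k$ from (3), at the cost of the $\epsilon$-free term $KM$.

**Dependence on the Gaps.** Our last result is the direct counterpart of (2). With empty maxima equal to zero, define

$$\mathcal H=\max_{k\in P}\sum_{i\ne i_k^*}\Big(\Delta_k^i\vee\frac\epsilon s\Big)^{-2},\qquad p'=\Big|\Big\{k:r_k\ge\frac\epsilon s\Big\}\Big|,\qquad \bar M=\max_{k\notin P}M_k.$$

Put $J=\lceil\log_2(2+\sigma s/\epsilon)\rceil$ and $\Lambda=\log(8KM(J+1)/\delta)$.

**Theorem 4.6.** *For sub-Gaussian noise there is an $(\epsilon,\delta)$-PAC algorithm such that, with probability at least $1-\delta$,*

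$$T\le C\Big(\sigma^2\mathcal H\Lambda+\frac{\sigma^2\bar M(s-p')\,t}{\epsilon^2}+M(K+\Lambda)\Big).$$

Compared with (2), the sum over parents has become a maximum, with a somewhat larger logarithm. For $s=K$, the non-parent cost $K^2\sum_{k\notin P}M_k/\epsilon^2$ has become at most $K\bar M/\epsilon^2$.

Suppose the noise is Gaussian, the supports are equal, $\delta\le1/16$, and $\Delta_k^i>\epsilon$ for all $k\in P$ and $i\ne i_k^*$. On every such instance, Proposition B.1 shows that the second term is necessary up to a constant and the first up to a factor $O(\Lambda/t)$.

## 5 Discussion

For additive outcomes, the identity of the parents does not affect the optimal rate, but knowledge of their number does. In Algorithm 1 the difference lies entirely in the stopping rule: the final optimization has leading cost $\sigma^2M(p^2+st)/\epsilon^2$, and the rest is spent on tests.

We have not optimized the constants, some of which are very large, and the additive term in part 2 of Theorem 4.4 is probably far from optimal. The exact rate for unequal supports with $p<s$ remains open, as does an instance-wise characterization when many gaps are below $\epsilon$.

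## A A Test for the Number of Parents of $Y$

This appendix proves Lemma 4.3. We use a special case of the inequality of Hsu et al. (2012). If $\mathbb Ee^{\langle z,\zeta\rangle}\le e^{\|z\|_2^2/2}$ for all $z$, and $c_i\in[0,1]$, then

$$\mathbb P\Big(\sum_ic_i\zeta_i^2>2\sum_ic_i+4u\Big)\le e^{-u}.\tag{4}$$

Indeed, with independent standard normal $G_i$,

$$\mathbb Ee^{\sum c_i\zeta_i^2/4}=\mathbb Ee^{\sum\sqrt{c_i/2}\,G_i\zeta_i}\le\prod_i(1-c_i/2)^{-1/2}\le e^{\sum c_i/2},$$

and Markov's inequality gives (4).

**Rich blocks.** Assign the variables independently and uniformly to $q$ blocks. Call a block *rich* if it contains at least $d$ variables of range at least $a$. If $p\le q/8$, at least $7q/8$ blocks contain no parent, and all their pairs have value zero.

Suppose instead that $16dq$ variables have range at least $a$. If $q/4$ blocks are not rich, they receive fewer than $dq/4$ of these variables, against a mean of $4dq$. By Chernoff's bound and a union bound over sets of blocks, this has probability at most

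$$2^q\exp\big(-2(15/16)^2dq\big)\le e^{-q}.$$

So at least $3q/4$ blocks are rich, except with probability $e^{-q}$.

**Random pairs.** Put

$$\nu=d/M,\qquad\alpha=\frac a4\sqrt{\nu\vee1},\qquad\beta=\frac{\nu\wedge1}{32}.$$

Then $\beta\alpha^2=da^2/(512M)$ and $1/\beta\le32M$. A *random pair* consists of two independent uniform assignments.

**Lemma A.1.** *In a rich block, a random pair has value at least $\alpha$ with probability at least $\beta$.*

*Proof.* The value is $Z=\sum_kZ_k$, where the $Z_k=f_k(u_k)-f_k(u_k')$ are independent and symmetric. If $r_k\ge a$, then the maximum or the minimum of $f_k$ is at distance at least $a/2$ from $f_k(u'_k)$. Hence the number $N$ of indices with $|Z_k|\ge a/2$ stochastically dominates $\mathrm{Bin}(d,1/M)$.

If $\nu<1$, then $\mathbb P(N\ge1)\ge1-e^{-\nu}\ge\nu/2$. If $\nu\ge1$, then $\nu$ is an integer and so is a median of this binomial, which gives $\mathbb P(N\ge\nu)\ge1/2$.

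Given the $|Z_k|$, the sum $Z$ is a Rademacher sum. Its variance is at least $Na^2/4$, and its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality and symmetry give $Z\ge a\sqrt N/4$ with conditional probability at least $3/32$. Finally, $3(\nu\wedge1)/64\ge\beta$. ∎

**The counting test.** This test works for sub-Gaussian noise. Give each block $8/\beta$ independent random pairs and run $\mathrm{Halve}(\tau)$ with $\tau=\alpha/800$. Weigh the survivors once more at level $\tau^2$. Reject if at least $q/4$ reports are at least $\alpha/2$. The cost is at most $C(\sigma^2/(\beta\alpha^2)+q/\beta)$, with at most $C/\beta$ weighings.

By Lemma 4.2 and (4), both with $u=q$, each of the inequalities

$$\sum_b\ell_b^2\le\alpha^2q/128,\qquad\sum_b\xi_b^2\le\alpha^2q/128$$

fails with probability at most $e^{-q}$. Here $\xi$ is the error of the last weighing. If $p\le q/8$, the second inequality allows at most $q/8+q/32$ large reports, so the test accepts.

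In the rejection case, a rich block has no pair of value at least $\alpha$ with probability at most $e^{-8}$. The probability that this happens in $q/4$ rich blocks is at most $2^qe^{-2q}\le e^{-q}$. Otherwise at least $q/2$ blocks have such a pair. At most $q/8$ blocks have $\ell_b>\alpha/4$, and at most $q/8$ have $|\xi_b|>\alpha/4$, so the test rejects. The total failure probability is at most $4e^{-q}$. This proves Lemma 4.3 with $L_q=1$.

**The polynomial test.** Now let the noise be Gaussian and put $L=\lfloor\frac1{50}\log(q/q_0)\rfloor$. If $L=0$, then $L_q\le51$ and the counting test suffices. For $L\ge1$ we combine Fourier estimators of sparsity (Jin, 2008; Carpentier and Verzelen, 2019) with Chebyshev polynomials, which Wu and Yang (2019) use to estimate support size.

Let $m$ be the largest power of two with $m\le1\vee(\beta L^2)^{-1}$, and let $D=\lceil\sqrt{32/(m\beta)}\rceil$. Then

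$$\frac1{2L^2}\le m\beta\le1,\qquad D\le8L,\qquad D^2\le\frac{128}\beta.$$

Keeping the partition fixed, repeat the following $D$ times. Give each block $m$ fresh random pairs, run $\mathrm{Halve}(\alpha/800)$, and weigh the survivors at level $v=\alpha^2L/(32D)$. Let $y_{b,1},\dots,y_{b,D}$ be the reports of these final weighings for block $b$.

Halving is free if $m=1$, and otherwise $Dm\le8/(\beta L)$. The final weighings cost at most $2qD+256\sigma^2D^2/(\alpha^2L)$. So the total cost is at most $C(\sigma^2/(L\beta\alpha^2)+q/\beta)$, with at most $C/\beta$ weighings. This is as required, since $L\ge cL_q$.

Condition on the partition. By Lemma 4.1 the blocks evolve independently, and the repetitions within a block are i.i.d. Let $Z_b$ be the value of a survivor in block $b$, and put

$$\psi(z)=\Big(\frac{\sin(4z/\alpha)}{4z/\alpha}\Big)^2,\qquad\rho_b=\mathbb E\psi(Z_b)\in[0,1].$$

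A block without parents has $\rho_b=1$. In a rich block, the list contains a value at least $\alpha$ with probability at least $m\beta/2$. Given the list, Lemma 4.2 with $u=1$ and weight on $b$ alone gives $\ell_b\le\alpha/2$ with probability at least $1/2$. Since $\psi\le1/4$ on $[\alpha/2,\infty)$, a rich block has $\rho_b\le1-3m\beta/16$.

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and define

$$Q(\rho)=\frac{1-\mathsf T_D(\rho)}{D^2(1-\rho)}=\sum_{j=0}^{D-1}c_j\rho^j.$$

Writing $\rho=\cos\vartheta$ gives $Q=\sin^2(D\vartheta/2)/(D^2\sin^2(\vartheta/2))$. Thus $0\le Q\le1$ on $[0,1]$ and $Q(1)=1$. In a rich block, $Q(\rho_b)\le32/(3D^2m\beta)\le1/3$. The absolute coefficients of $\mathsf T_D$ sum to at most $3^D$, and each $D^2c_j$ is a partial sum of the coefficients of $1-\mathsf T_D$. Hence $\sum_j|c_j|\le(1+3^D)/D\le3^D$.

Let $\Omega$ be the sum of two independent uniform variables on $[-4/\alpha,4/\alpha]$, so that $\psi(z)=\mathbb E\cos(\Omega z)$. Let $v'\le v$ be the known variance of a final weighing error, and put

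$$\hat\psi(y)=\mathbb E_\Omega\big[e^{v'\Omega^2/2}\cos(\Omega y)\big],\qquad U_b=\sum_{j=0}^{D-1}c_j\prod_{l=1}^j\hat\psi(y_{b,l}).$$

For $\xi\sim N(0,v')$ we have $\mathbb E\hat\psi(z+\xi)=\psi(z)$. Also $|\hat\psi|\le e^{32v/\alpha^2}=e^{L/D}$. So the $U_b$ are independent, $\mathbb EU_b=Q(\rho_b)$, and $|U_b|\le3^De^L\le e^{10L}$.

Accept if $q^{-1}\sum_bU_b\ge11/16$. The mean of this statistic is at least $7/8$ if $p\le q/8$, and at most $1/2$ if $3q/4$ blocks are rich. By Hoeffding's inequality, the probability of the wrong verdict in either case is at most

$$\exp\big(-\tfrac9{512}qe^{-20L}\big)\le\exp\big(-qe^{-25L}\big)\le e^{-\sqrt{qq_0}}.$$

Adding $e^{-q}$ for the partition completes the proof of Lemma 4.3. ∎

## B Proofs

### B.1 Standard Lower Bounds

In all lower bounds there are no edges into the $X_k$, and each $X_k$ equals $1$ unless it is intervened on. Every intervention is then equivalent to a global one.

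A *spike of height $a$* is a random function $\pm a\mathbf 1\{\cdot=j\}$, with uniform sign and uniform $j$. A value is *wrong* if it does not maximize the spike, in which case it loses $a$. Every fixed value is wrong with probability exactly $1/2$.

The following bounds use known arguments (Kaufmann et al., 2016; Maiti et al., 2026). We prove them in the form we need.

**Proposition B.1.** *Let the noise be Gaussian and $\delta\le1/16$. Every $(\epsilon,\delta)$-PAC algorithm satisfies the following.*

*(a) On any instance with $p$ parents, and for any set $R$ of at most $s-p$ non-parents, $\mathbb ET\ge c\sigma^2t\sum_{k\in R}M_k/\epsilon^2$.*

*(b) For any set $R$ of at most $s$ variables, some instance with parent set $R$ has $\mathbb ET\ge c\sigma^2(\sum_{k\in R}\sqrt{M_k})^2/\epsilon^2$.*

*(c) On any instance with at most $s$ parents, if $\Delta_k^i>\epsilon$ for all $i\ne i_k^*$, then $\mathbb ET\ge c\sigma^2t\sum_{i\ne i_k^*}(\Delta_k^i)^{-2}$.*

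*Proof.* If an event has probability at least $1/2$ under one law and at most $\delta$ under another, the Kullback–Leibler divergence from the first to the second is at least $\frac12\log\frac1{4\delta}\ge t/4$.

(a) Let $D=\sum_RM_k$. Let $g$ be a sum of independent spikes of heights $4\epsilon M_k/D$, one for each $k\in R$. Then $\mathbb Eg(x)^2=16\epsilon^2/D$ for every $x$. Compare the joint laws of $g$ and the transcript when the outcome has mean $F$ and when it has mean $F+g$. Their divergence is $8\epsilon^2\mathbb E_FT/(\sigma^2D)$. Under the first law, the output's loss for $g$ is symmetric about $2\epsilon$, so it exceeds $\epsilon$ with probability at least $1/2$. Under the second, this probability is at most $\delta$.

(b) Put $n=\sigma^2(\sum_R\sqrt{M_k})^2/(256\epsilon^2)$. Give the variables of $R$ independent spikes of heights $\frac\sigma2\sqrt{M_k/n}$, which sum to $8\epsilon$. Stop the algorithm after $\lfloor n\rfloor$ samples, with a fixed output if it has not finished. The divergence from the law in which spike $k$ is drawn but left out of the observations to the true law is at most $1/8$. By Pinsker's inequality, the output for $k$ is wrong with probability at least $1/4$. So the mean loss is at least $2\epsilon$, and the loss exceeds $\epsilon$ with probability at least $1/8$. Hence $\mathbb P(T>n)\ge1/16$.

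(c) Raise $f_k(i)$ by $3\Delta_k^i$. This adds no parent, and it lowers the probability of returning $i_k^*$ from at least $1-\delta$ to at most $\delta$. Hence the expected number of rounds with $X_k=i$ is at least $c\sigma^2t(\Delta_k^i)^{-2}$. Sum over $i\neq i_k^*$. ∎

### B.2 Proof of Theorem 2.1

Scale so that $\sigma=1$. We first study a single variable. Fix $n>0$, $a>0$ and $L\ge2$.

An *experiment* is a randomized adaptive strategy that makes at most $n$ pulls of an $M$-armed bandit with $N(\theta_j,1)$ rewards. It outputs a bounded random variable $U\ge0$ and an arm $\hat\jmath$. Let $N_j$ and $S_j$ be the number of pulls and the reward sum of arm $j$. The likelihood ratio against $\theta=0$ is

$$\mathcal L_\theta=\exp\Big(\sum_j\big(\theta_jS_j-\theta_j^2N_j/2\big)\Big).$$

The function $\Psi(\theta)=\mathbb E_\theta U=\mathbb E_0[U\mathcal L_\theta]$ extends to an entire function on $\mathbb C^M$. Since $U\ge0$ and $\sum_jN_j\le n$, for real $\theta,y$ we have

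$$|\Psi(\theta+\mathrm iy)|\le\Psi(\theta)\,e^{n\|y\|_\infty^2/2}.\tag{5}$$

Put $R_0=\sqrt{L/n}$ and $\Theta=\{\theta\in\mathbb R^M:\|\theta\|_\infty\le a+9R_0\}$. Let $\Psi^+$ and $\Psi^-$ be the maximum and minimum of $\Psi$ on $\Theta$. Let $\pi$ be the law of a spike of height $a$, and write $\pi\Psi=\int\Psi\,d\pi$.

**Lemma B.2.** *Every experiment satisfies*

$$|\pi\Psi-\Psi(0)|\le e^{10}\,\frac{La^2n}M\,\omega,\qquad\text{where }\ \omega=\Psi^+-\Psi^-+e^{-L}\Psi^+.$$

*Proof.* We may assume $\omega>0$. Let $G=(\Psi-\Psi(0))/\omega$. Then $|G|\le1$ on $\Theta$ and $\Psi^+/\omega\le e^L$. Define

$$\chi_j=\cosh(aS_j)e^{-a^2N_j/2}-1,\qquad\phi(w)=\frac1\omega\Big(\mathbb E_0\Big[U\prod_j(1+w\chi_j)\Big]-\Psi(0)\Big).$$

For $w\in[0,1]$, $\phi(w)$ is the mean of $G(\theta)$ when the $\theta_j$ independently equal $0,a,-a$ with probabilities $1-w,w/2,w/2$. So $|\phi|\le1$ on $[0,1]$. Also $\phi'(0)=M(\pi\Psi-\Psi(0))/\omega$. With $\kappa=La^2n$, we must show $|\phi'(0)|\le e^{10}\kappa$.

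For $w_0\le1$ and $A\ge1$, we have the implication

$$|\phi|\le e^A\text{ on the disc }|w|\le w_0\quad\Longrightarrow\quad|\phi'(0)|\le72A^2/w_0.\tag{6}$$

Indeed, by Cauchy's estimates, the Taylor polynomial of degree $d=\lceil2A\rceil$ is within $e^A2^{-d}\le1$ of $\phi$ on $[0,w_0/2]$. It is therefore bounded by $2$ there. Markov's polynomial inequality says that a polynomial of degree $d$, bounded by $B$ on an interval of length $l$, has derivative at most $2d^2B/l$ on that interval. This gives (6).

*Case 1: $a^2n\ge2L$.* Let $|w|\le w_0=L/(a^2n)\le1/2$. We have $\chi_j\ge-\min\{1,a^2N_j/2\}$, and $1+x\le(1-x)e^{4x}$ for $x\in[0,1/2]$. Therefore

$$\prod_j|1+w\chi_j|\le e^{2|w|a^2n}\prod_j(1+|w|\chi_j).$$

Since $\mathbb E_0[U\prod_j(1+|w|\chi_j)]\le\Psi^+$, we get $|\phi(w)|\le(e^{2L}+1)e^L\le e^{4L}$. Now (6) gives $|\phi'(0)|\le1152\kappa$.

*Case 2: $a^2n<2L$.* We first claim that

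$$|G(z)|\le e^{5L\rho/R_0}\qquad\text{for }z\in\mathbb C^M\text{ with }\|z\|_\infty\le\rho\le3R_0.\tag{7}$$

Write $z=\theta+\mathrm iy$ and consider $\zeta\mapsto G(\theta+\zeta y/\rho)$ on the upper half-disc of radius $6R_0$. Its modulus is at most $1$ on the diameter. By (5), it is at most $(e^{18L}+1)e^L\le e^{20L}$ on the arc. The harmonic measure of the arc at $\mathrm i\rho$ is $\frac4\pi\arctan\frac\rho{6R_0}\le\frac\rho{4R_0}$. The logarithm of the modulus is subharmonic, so (7) follows.

Put $w_0=1\vee\kappa^{-1}$ and $\rho=2a\sqrt{w_0}$. Then $\rho\le3R_0$, because $2a<3R_0$ and $2a/\sqrt\kappa=2R_0/L$. For complex $w$ with $|w|\le w_0$, consider

$$1+2\,\mathrm{Re}\Big(w\sum_{l\ge1}(a/\rho)^{2l}e^{-2\mathrm il\vartheta}\Big).$$

This function is at least $1/3$, and it is a probability density with respect to $d\vartheta/2\pi$. Under it, $Z=\rho e^{\mathrm i\vartheta}$ has vanishing odd moments and $\mathbb EZ^{2l}=wa^{2l}$ for $l\ge1$. Expanding in a power series gives

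$$\mathbb E_Z\exp(ZS_j-Z^2N_j/2)=1+w\chi_j.$$

So $\phi(w)=\mathbb EG(Z_1,\dots,Z_M)$ for independent copies $Z_j$, and (7) yields $|\phi(w)|\le e^{10\sqrt{\kappa w_0}}$. If $\kappa\ge1$, then (6) gives $|\phi'(0)|\le7200\kappa$. If $\kappa<1$, Cauchy's estimate on $|w|=1/\kappa$ gives $|\phi'(0)|\le e^{10}\kappa$. ∎

Let $W=\mathbf 1\{\max_j\theta_j-\theta_{\hat\jmath}\ge a\}$.

**Lemma B.3.** *Let $0<\beta\le1/2$ and $n=\beta M/(2e^{10}La^2)$. Put $\gamma=\beta e^{-L}/2$ and $\lambda=512\gamma$. There are priors $\pi_0,\pi_1$ on $\Theta$, with $\pi_0(\{0\})\ge1-\beta$, such that every experiment satisfies*

$$\mathbb E_{\pi_1}[Ue^{\lambda W}]\ge(1+\gamma)\,\mathbb E_{\pi_0}[U].$$

*Proof.* Let $V=\mathbb E_\pi[UW]$, and let $e_j$ be the $j$th unit vector. Since $a^2n\le M/2$,

$$\frac1M\sum_{j\ne\hat\jmath}\sqrt{\mathcal L_{ae_j}\mathcal L_{-ae_j}}=\frac1M\sum_{j\ne\hat\jmath}e^{-a^2N_j/2}\ge\frac{M-1}M-\frac{a^2n}{2M}\ge\frac14.$$

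Multiply by $U$, take $\mathbb E_0$, and apply Cauchy–Schwarz. This gives

$$\Psi(0)^2\le32\,V\Psi^+.\tag{8}$$

For probability measures $\mu_0,\mu_1$ on $\Theta$, define

$$\Gamma=(1-\beta)(\pi\Psi+\lambda V)+\beta\mu_1\Psi-(1+\gamma)\big((1-\beta)\Psi(0)+\beta\mu_0\Psi\big).$$

Given an experiment, let $\mu_1$ and $\mu_0$ be point masses at a maximizer and a minimizer of $\Psi$. Lemma B.2 gives $|\pi\Psi-\Psi(0)|\le\beta\omega/2$, so

$$\Gamma\ge\frac\beta2(\Psi^+-\Psi^-)+\frac\lambda2V-2\gamma\Psi^+.$$

If $\Psi^-\le\Psi^+/2$, the first term is at least $2\gamma\Psi^+$, because $L\ge2$. Otherwise (8) gives $V\ge\Psi^+/128$, and the second term is at least $2\gamma\Psi^+$. In both cases $\Gamma\ge0$.

The pairs $(\Psi,V)\in C(\Theta)\times\mathbb R$ produced by experiments form a convex set, since experiments can be mixed. The pairs $(\mu_0,\mu_1)$ form a convex set that is compact under weak convergence. The function $\Gamma$ is affine and continuous in each of these two arguments. Under these conditions, the minimax theorem of Sion (1958) lets us exchange the maximum and the infimum. So a single pair $(\mu_0,\mu_1)$ has $\Gamma\ge0$ for all experiments. Take

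$$\pi_0=(1-\beta)\delta_0+\beta\mu_0,\qquad\pi_1=(1-\beta)\pi+\beta\mu_1,$$

where $\delta_0$ is the point mass at $0$, and use $e^{\lambda W}\ge1+\lambda W\ge1$. ∎

*Proof of Theorem 2.1.* Proposition B.1(b) gives the term $p^2$. Part (a), applied to $F=0$, gives the term $st$. It remains to obtain $sp/\log(e+p/t)$, and we may assume $p\ge15t$.

Suppose first that $\delta\le10^{-6}$. Apply Lemma B.3 with

$$\beta=\frac p{1000s},\qquad L=\log\frac{0.512\,p}t\ge2,\qquad a=\frac{2048\epsilon}s.$$

Then

$$\gamma=\frac t{1024s},\qquad\lambda=\frac t{2s},\qquad n\ge\frac{cMsp}{\epsilon^2\log(e+p/t)}.$$

Let $\mathbb P^{(k)}$ draw $f_1,\dots,f_k$ from $\pi_1$ and $f_{k+1},\dots,f_s$ from $\pi_0$, independently. All other $f_l$ are zero. Stop the algorithm after $\lfloor n\rfloor$ samples, with a fixed output if it has not finished. Let $W_l$ indicate that the output loses at least $a$ on variable $l$, and put

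$$\Phi_k=\mathbb E^{(k)}\Big[\mathbf 1\{T\le n\}\exp\Big(\lambda\sum_{l\le k}W_l\Big)\Big].$$

The algorithm defines an experiment for variable $k$. The experiment draws all the other functions itself. To answer a query $x$, it pulls arm $x_k$ and adds $\sum_{l\ne k}f_l(x_l)$ to the reward. It outputs the value chosen for $X_k$ together with $U=\mathbf 1\{T\le n\}\exp(\lambda\sum_{l<k}W_l)$. Lemma B.3 gives $\Phi_k\ge(1+\gamma)\Phi_{k-1}$, and so

$$\Phi_s\ge e^{t/2048}\,\mathbb P^{(0)}(T\le n).$$

Every instance drawn under $\mathbb P^{(s)}$ has at most $s$ parents, so $a\sum_lW_l\le\epsilon$ on $\{T\le n\}$, outside an event of probability at most $\delta$. Hence $\Phi_s\le e^{t/4096}+\delta e^{t/2}$. Combining the two bounds,

$$\mathbb P^{(0)}(T\le n)\le e^{-t/4096}+\sqrt\delta\le0.998.$$

Under $\mathbb P^{(0)}$ the mean number of parents is at most $p/1000$, so there are more than $p$ with probability at most $0.001$. With probability at least $0.001$, therefore, the instance has at most $p$ parents and $T>n$. One such instance has $\mathbb ET\ge n/1000$. This argument holds for every $\epsilon>0$.

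Now let $10^{-6}<\delta\le1/16$. Run the algorithm six times, sample each output $\lceil C/\epsilon^2\rceil$ times, and keep the empirical best. This procedure is $(2\epsilon,10^{-6})$-PAC, so the bound just proved applies to it. Since $\epsilon\le1$, Proposition B.1(a) shows that its worst-case expected cost is at most a constant times that of the original algorithm. As $t$ lies between two absolute constants, the theorem follows. ∎

### B.3 Proof of Lemma 4.2

There are $\sum_jm2^{-j}\le2m$ weighings. By Lemma 4.1, they cost at most

$$\sum_{j\ge0}m2^{-j}\big(2q+8\sigma^22^{j/2}/\tau^2\big)\le4mq+28m\sigma^2/\tau^2.$$

Condition on the history before phase $j$. Let $\bar\xi_{b,i}$ be the average error of surviving pair $i$ in a block with $m_{b,j}\ge2$ survivors. Applying Lemma 4.1 to successive weighings shows that the vector with entries $\zeta_{b,i}=\bar\xi_{b,i}/\sqrt{v_jm_b/m}$ satisfies the hypothesis of (4).

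Let $*$ denote a survivor of largest value at the start of the phase, and let $\ell_{b,j}$ be the decrease of the largest value during the phase. If $*$ is kept, then $\ell_{b,j}=0$. Otherwise every kept pair $i$ satisfies $\ell_{b,j}\le\bar\xi_{b,i}-\bar\xi_{b,*}$. Squaring and averaging over the kept pairs gives

$$\frac m{m_b}\ell_{b,j}^2\le2v_j\Big(\zeta_{b,*}^2+\frac2{m_{b,j}}\sum_{i\ne*}\zeta_{b,i}^2\Big).$$

The coefficients in the bracket are determined by the history, lie in $[0,1]$, and sum to at most $3$. Write $|w|=\sum_bw_b$. By (4), except with probability $e^{-u-j-1}$,

$$\sum_bw_b\frac m{m_b}\ell_{b,j}^2\le2v_j\big(6|w|+4(u+j+1)\big)\le8(j+2)v_j(|w|+u).$$

The failure probabilities sum to at most $e^{-u}$. Since $\ell_b=\sum_j\ell_{b,j}$, the claim follows from Minkowski's inequality and $\sum_{j\ge0}\sqrt{8(j+2)}\,2^{-j/4}\le50$. ∎

### B.4 Proof of Theorem 4.4

Rounding $s$ and $M$ changes only constants. We first prove parts 1 and 3, which use the two versions of Lemma 4.3. The majority verdict at scale $i$ is incorrect with probability at most

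$$\binom{2i-1}{i}\big(4e^{-\sqrt{qq_0}}\big)^i\le\big(16e^{-\sqrt{qq_0}}\big)^i.\tag{9}$$

**Correctness.** Order the ranges as $r_{(1)}\ge r_{(2)}\ge\cdots$, padding with zeros. Call $q$ *valid* if $r_{(s2^{-i})}<a_i$ for every scale $i$ tested at $q$. Every $q$ with $16q\ge s$ is valid.

At an invalid $q$, some scale meets the rejection condition, because $16d_iq=s2^{-i}$. By (9), the loop ends at an invalid $q$ with probability at most

$$\sum_{j\ge0}16e^{-2^{j/2}q_0}\le32e^{-q_0}\le\delta/4.$$

There are at most $s$ parents, so a valid $q$ satisfies

$$\sum_{j>16q}r_{(j)}\le\sum_{i\ge1}s2^{-i}a_i=\frac\epsilon{12}\sum_{i\ge1}2^{-i/4}\le\frac\epsilon2.$$

In step 3, the probability that some two parents share a block is at most $\delta/2$. Otherwise the loss of each parent equals the loss of its block. Put weight $1$ on the blocks of the $p\wedge16q$ parents of largest range. Lemma 4.2 with $u=q$ and Cauchy–Schwarz bound their total loss by

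$$\sqrt{16(q\wedge s)}\cdot50\tau\sqrt{17q}\le\epsilon/2,$$

except with probability $e^{-q}\le\delta/128$. The other variables lose at most the sum of their ranges. So the output is $\epsilon$-optimal except with probability $\delta/4+\delta/2+\delta/128<7\delta/8$.

**Sample complexity.** We have $1/(d_ia_i^2)=2304\,qs2^{-i/2}/\epsilon^2$, and $\sum_i(2i-1)2^{-i/2}$ is finite. So one pass of the loop costs at most

$$C\Big(\frac{\sigma^2Msq}{\epsilon^2L_q}+qM\log^2\frac sq\Big).$$

Over successive passes, the first terms sum to at most a constant times the last one, and the second terms sum to at most $CsM$. Including step 4, a run that ends at $q$ costs at most $C\,\mathsf c(q)+CM\min\{K,s^2/\delta\}$, where

$$\mathsf c(q)=\frac{\sigma^2M}{\epsilon^2}\Big(\frac{sq}{L_q}+q(q\wedge s)\Big).$$

This function is increasing and satisfies $\mathsf c(2q)\le4\mathsf c(q)$.

Let $q^*$ be the least power of two that is at least $q_0\vee8p$. By (9), a pass with $q\ge q^*$ fails to end the loop with probability at most $\min\{1/100,\delta/4\}$. So the final $q$ is at least $2^jq^*$ with probability at most $100^{-j}$, and $\mathbb E\,\mathsf c(q)\le C\,\mathsf c(q^*)$.

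Now $q^*\le C(p+t)$, which proves part 3. For part 1, note that

$$\log(eq^*/q_0)\ge c\log(e+p/t),\qquad q^*(q^*\wedge s)\le C(p^2+st),\qquad t\le\frac{p+t}{\log(e+p/t)}.$$

Hence $\mathsf c(q^*)\le C\,\mathcal R(p,s)$.

**Part 2.** We make the weighing errors nearly Gaussian. Let $\varsigma^2=\operatorname{Var}\eta\le\sigma^2$ and $h_0=\lceil Cs^7M^2/\delta^2\rceil$. Take $h_0$ pairs of samples at a fixed action, average their half squared differences, and clip the result to $[0,\sigma^2]$. This estimate satisfies $\mathbb E|\hat\varsigma^2-\varsigma^2|\le C\sigma^2/\sqrt{h_0}$.

Run the Gaussian tests with $2\sigma^2$ in place of $\sigma^2$, and require in addition that each of their weighings has order $h\ge h_0$. Add an independent $N(0,4(2\sigma^2-\hat\varsigma^2)/h)$ variable to each report. Steps 3 and 4 are unchanged.

Consider one weighing and a measurable subset of $\mathbb R^q$. Because of the added noise, the probability of this set is a smooth function of the original error vector. Its third derivative along a vector $z$ is at most $C(\sqrt h\|z\|_2/\sigma)^3$. Each $\eta_j$ multiplies a vector of norm $2\sqrt q/h$, and $\mathbb E|\eta_j|^3\le C\sigma^3$.

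Following Lindeberg, replace the $h$ variables $\eta_j$ one at a time by $N(0,\varsigma^2)$ variables. The first two moments agree, so the probability changes by at most $Cq^{3/2}/\sqrt h$ in total. By Pinsker's inequality, the resulting Gaussian law is within total variation $C\sqrt q\,|\hat\varsigma^2-\varsigma^2|/\sigma^2$ of $N(0,(8\sigma^2/h)I)$.

The loop makes at most $CsM$ weighings, each with $q\le s$ blocks. It can therefore be coupled with an exactly Gaussian run, except with probability $Cs^{5/2}M/\sqrt{h_0}\le\delta/(8s)$. Larger orders $h$ do not affect the error bounds of Lemma 4.3, so the algorithm is $(\epsilon,\delta)$-PAC.

The larger orders and the variance estimate add at most $CsMh_0\le Cs^8M^3/\delta^2$ samples. Apart from the additive terms, every run costs at most $C\sigma^2Ms(s+t)/\epsilon^2\le Cs\,\mathcal R(p,s)$. So failure of the coupling adds at most $C\,\mathcal R(p,s)$ to the expectation. ∎

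### B.5 Proof of Theorem 4.5

Make each variable a block. Give it the pairs $(i,1)$, $i\in[M_k]$, padded by repetition to a power of two $m_k<2M_k$. We may assume $P\ne\emptyset$. Let $u=t+1$ and $W=\sum_{k\in P}\sqrt{m_k}$. Set $w_k=1\wedge(u\sqrt{m_k}/W)$ for $k\in P$, and $w_k=0$ otherwise. Then

$$\sum_kw_k\le u,\qquad\sum_{k\in P}\frac{m_k}{w_k}\le\sum_{k\in P}m_k+\frac{W^2}u\le2\Big(D_s+\frac{W_s^2}u\Big).$$

By Cauchy–Schwarz and Lemma 4.2, with probability at least $1-\delta$,

$$\Big(\sum_{k\in P}\ell_k\Big)^2\le\frac{10^4\tau^2}m\big(W_s^2+uD_s\big).$$

Choose $\tau$ so that the right side equals $\epsilon^2$. Lemma 4.2 gives the stated cost. ∎

### B.6 Proof of Theorem 4.6

**Elimination.** Make each variable a block, and use weighings of the fixed order $h\in(K,2K]$. Submitting $(i,1)$ for variable $k$ is a *pull* of value $i$. It has mean $f_k(i)-f_k(1)$. For each variable, the errors in successive weighings are i.i.d., $4\sigma^2/h$-sub-Gaussian, and independent of the past. One weighing gives one pull for every variable.

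Each variable runs successive elimination (Even-Dar et al., 2006) at its own pace. In phase $j=0,\dots,J$, let $\gamma_j=2^{J-j}\epsilon/(8s)$. Bring each surviving value up to $\lceil8\sigma^2\Lambda/(h\gamma_j^2)\rceil$ pulls, and discard the values whose average is more than $2\gamma_j$ below the best average. A variable is *settled* when one value remains or phase $J$ ends. It is then frozen at a survivor. A settled variable is *confirmed* if it has discarded a value.

With probability at least $1-\delta/4$, all averages are within their tolerances $\gamma_j$. We work on this event. No maximizer is discarded, and a value with gap above $4\gamma_j$ does not survive phase $j$. It follows that:

- every confirmed variable is a parent;
- every settled parent with $r_k\ge\epsilon/s$ is confirmed;
- the settled variables lose at most $s\cdot4\gamma_J=\epsilon/2$ in total.

A value $i\ne i_k^*$ is pulled in phase $j\ge1$ only if $\gamma_j\ge(\Delta_k^i\vee\epsilon/s)/8$. We also have $\gamma_0\ge\sigma/8$, and $i_k^*$ takes part in no more phases than some other value. So all parents are settled after

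$$T_1=C\big(\sigma^2\mathcal H\Lambda+M(K+\Lambda)\big)$$

samples of elimination.

**Stopping.** In epoch $j=1,2,\dots$, continue the elimination for $n_j=2^jh$ samples. If all variables are settled or $s$ are confirmed, stop and return the frozen values, completed arbitrarily. Otherwise let $s'$ be $s$ minus the number of confirmed variables, and let $M'$ be the largest support of an unsettled variable. Define

$$B_j=C'\Big(\frac{\sigma^2M's'\log(4/\delta)}{\epsilon^2}+KM\Big),$$

where $C'$ is a sufficiently large absolute constant.

Suppose $l-1$ calls to Algorithm 1 have been made so far. If $(1+2\log l)B_j\le n_j$, make call number $l$. This call runs version 3 on the unsettled variables, with accuracy $\epsilon/2$, confidence parameter $\delta/(4l^2)$, and parent bound $s'$ (capped at the number of these variables). If it finishes within $n_j$ samples, return its answer together with the frozen values. Otherwise abandon it.

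The unsettled variables contain at most $s'$ parents. So the total error probability is at most $\delta/4+\sum_l\delta/(4l^2)<\delta$.

We claim that a call is made whenever $n_j\ge3B_j$. This is immediate for $l\le2$. For $l\ge3$, the first call took place at least $l-1$ epochs earlier, and $B_j$ is non-increasing in $j$. Hence $n_j\ge2^{l-1}B_j\ge(1+2\log l)B_j$.

Let $B^*$ be the expression for $B_j$ with $\bar M(s-p')$ in place of $M's'$. Consider the first epoch with $n_j\ge T_1+3B^*$, if the algorithm has not already stopped. After its elimination step all parents are settled and $B_j\le B^*$. So the algorithm either stops or makes a call on an instance without parents.

By Section B.4, such a call ends at its initial value of $q$ with probability at least $1-\delta/4$. By the choice of $C'$, it then uses at most $(1+2\log l)B_j\le n_j$ samples. The epoch lengths double, so $T\le C(T_1+B^*)$ with probability at least $1-\delta$. ∎
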